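\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Coresets for Fitting Periodic Waves at Arbitrary Sample Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{wave fitting} problem we are given $n$ readings $(t,y)$, with arbitrary integer times $t\in[N]$ and arbitrary real values $y$. We minimize $\sum(g(\omega t)-y)^2$ over all real frequencies $\omega$ and all trigonometric polynomials $g$ with $k$ harmonics. The case $k=1$ is the standard four-parameter sine fit. Maalouf et al.\ (2022) gave coresets for the case where all values are zero and the sine has no phase or offset, and asked for coresets for the general fit.

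We prove that for $k\le\log N$ \emph{every} input has a weighted subset of size
\[
\exp\Big(O\big(\sqrt{k\log(2k)\log N\log\log N}\big)\Big)\cdot\varepsilon^{-2}\log^2 n
\]
that approximates the cost of every wave within a factor $1\pm\varepsilon$, up to an additive $N^{-C}\sum y^2$ for any constant $C$. For $n\le N^{O(1)}$ and fixed $\varepsilon$, this size is $N^{o(1)}$ whenever $k\le(\log N)^{1-\gamma}$, for any fixed $\gamma>0$. The exponent of this threshold is exact: for $k\ge(\log N)^{1+\gamma}$ we prove that $N^{\Omega(1)}$ points are needed. We also prove that coresets of size polylogarithmic in $N$ do not exist already for two harmonics.
\end{abstract}

\section{INTRODUCTION AND MOTIVATION}

\textbf{Monitoring a periodic signal.} A sensor that follows a heart, a power line or a variable star produces readings that repeat with an unknown period. They often arrive at irregular times. To estimate the period, or to flag unusual readings, one fits a periodic wave by least squares.

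Formally, the input is a multiset $P$ of $n$ points $p=(t,y)\in[N]\times\R$. Let $\mathcal T_k$ be the space of real trigonometric polynomials
\[
g(\theta)=a_0+\sum_{j=1}^k\big(a_j\cos(2\pi j\theta)+b_j\sin(2\pi j\theta)\big).
\]
A \emph{query} is a pair $c=(g,\omega)\in\mathcal T_k\times\R$. The \emph{wave fitting problem} is to minimize
\begin{equation}\label{eq:cost}
\cost(P,c)=\sum_{(t,y)\in P}\big(g(\omega t)-y\big)^2,
\end{equation}
possibly with constraints on $c$ or a nonnegative regularization term.

For $k=1$ the unknowns are amplitude, phase, offset and frequency. This is the four-parameter fit of \citet{ieee}. The two-channel fit of \citet{ramos} minimizes a sum of two such costs. Waves that are not sinusoids, such as heart beats, need $k>1$, and this model is also used for period search in astronomy \citep{sc}. Since \eqref{eq:cost} is far from convex in $\omega$, it is usually evaluated on many queries. We would like to do so on a small summary of $P$.

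\subsection{Coresets}

An \emph{$\varepsilon$-coreset} is a subset of $P$, with nonnegative weights, whose weighted cost is within a factor $1\pm\varepsilon$ of $\cost(P,c)$ for every query $c$.

\textbf{Points on the axis.} \citet{source} treated the special case $y=0$, $g(\theta)=\sin(2\pi\theta)$ and $\omega\in\frac1N\Z$. They obtained coresets of size polylogarithmic in $N$, and left the costs of \citet{ieee} and \citet{ramos} as future work. Up to scaling, their costs are Laplacian eigenvalues of a Cayley graph of a cyclic group. The later results on Cayley sparsifiers therefore apply \citep{bklm}, and \citet{bkmt} give the optimal size $O(\log N)$ for fixed $\varepsilon$.

This special case has a triangle inequality, $|\sin(a+b)|\le|\sin a|+|\sin b|$, so a wave that fits some times also fits their short integer combinations. The property is lost as soon as the points are lifted to a constant height, because the wave then crosses that height at two unrelated angles.

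\textbf{Regular sample times.} On a full interval, importance sampling works for sums of $k$ arbitrary frequencies \citep{ckps,cp}. On the full grid $[N]$ there are also restricted isometry bounds, most recently by \citet{bik}. Some bounds of this kind hold for every set of times \citep{bdjr}. However, their error is then additive, proportional to the squared $\ell_1$ norm of the amplitudes, and the sample size is at least linear in the inverse of this error. To our knowledge, no coreset of size $N^{o(1)}$ was known for \eqref{eq:cost} on arbitrary times, even for $k=1$ and constant $y$.

\textbf{Sensitivity sampling.} We use the framework of \citet{ls} and \citet{fl}. The sensitivity of a point is the largest share of the cost that it can carry, and the coreset size is governed by the sum of these shares. Bounding this sum is the main task.

\subsection{Our Contribution}

\begin{enumerate}
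\item[(i)] We give coresets of size $N^{o(1)}$ for the four-parameter sine fit, and for every $k=o(\log N/(\log\log N)^2)$; see Theorem~\ref{thm:main}. Here $n\le N^{O(1)}$ and $\varepsilon$ is fixed. There is no assumption on the set of times, and amplitudes and frequencies are unrestricted. The guarantee has an additive term $\sum y^2/R$, where $R$ is our choice and enters the size only through $\log(NR)$.
\item[(ii)] We prove lower bounds, which hold even when all values are zero; see Theorem~\ref{thm:lower}.
\begin{enumerate}
\item For every fixed $k\ge2$, no bound of the form $(\log N)^{O(1)}$ is possible.
\item For $k\le\log N/\log\log N$, the size must be exponential in $k$.
\item For $k\ge(\log N)^{1+\gamma}$, the size must be $N^{\Omega(1)}$.
\end{enumerate}
\item[(iii)] For fixed $k$, our size is $\exp((\log N)^{1/2+o(1)})$. We show that any exponent below $1/2$, already for $k=3$, would improve the best upper bound that we know on matching vector families, the objects behind subexponential locally decodable codes; see Section~\ref{sec:remarks}.
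\end{enumerate}

\section{PRELIMINARIES}

In this section we fix the notation, define sensitivity, and recall the sampling theorem.

\textbf{Notations.} Let $[n]=\{1,\dots,n\}$ and $e(x)=e^{2\pi\mathrm ix}$. Logarithms are natural unless a base is shown. For $x\in\R$, let $\|x\|$ be the distance from $x$ to the nearest integer, so that $2\|x\|\le|\sin\pi x|\le\pi\|x\|$. For a finite $Z\subset\R/\Z$, let $\dist(x,Z)=\min_{z\in Z}\|x-z\|$.

We fix integers $N,n\ge2$ and a real $R\ge1$, and put
\[
\ell=\log(16NR),\qquad \Phi=\sqrt{k\log(2k)\cdot\ell\log\ell}.
\]
The \emph{loss} of $p=(t,y)$ on a query $c=(g,\omega)$ is
\[
D(p,c)=\big(g(\omega t)-y\big)^2+y^2/R.
\]

\begin{definition}[Sensitivity]
The sensitivity of $p\in P$ is
$s(p)=\sup_c D(p,c)/\sum_{q\in P}D(q,c)$, where $0/0=0$.
\end{definition}

\begin{definition}[VC dimension]
The VC dimension of the wave fitting problem is the maximum, over all $w:P\to(0,\infty)$, of the VC dimension of the family of sets $\{p\in P: w(p)D(p,c)\ge r\}$, where $c$ is a query and $r\ge0$.
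\end{definition}

\begin{theorem}[\citealp{bfl,fss}]\label{thm:sampling}
Let $\tilde s(p)\ge s(p)$ be positive numbers with sum $T$, let $d'$ be the VC dimension, and let $\varepsilon,\beta\in(0,1)$. Let $S$ be an i.i.d.\ sample from $P$ of size at least $CT\varepsilon^{-2}\big(d'\log(2T)+\log(1/\beta)\big)$, where $C$ is an absolute constant and $p$ is drawn with probability $\tilde s(p)/T$. Put $v(p)=T/(\tilde s(p)|S|)$. Then, with probability at least $1-\beta$, every query $c$ satisfies
\[
\Big|\sum_{p\in S}v(p)D(p,c)-\sum_{p\in P}D(p,c)\Big|\le\varepsilon\sum_{p\in P}D(p,c).
\]
\end{theorem}

\textbf{Problem statement.} How large can $\sum_{p\in P}s(p)$ be, as a function of $N$ and $k$?

\section{CORESET FOR WAVE FITTING}

This section proves the following theorem. The proofs of two elementary claims about trigonometric polynomials are in Appendix~\ref{app}.

\begin{theorem}[Main result: coreset for the wave fitting problem]\label{thm:main}
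Let $P$ be a multiset of $n$ points in $[N]\times\R$, let $1\le k\le\ell$, and let $\varepsilon,\beta\in(0,1)$. We can compute a subset $S\subseteq P$ and weights $v:S\to[0,\infty)$ such that
\begin{enumerate}
\item $|S|\le e^{O(\Phi)}\,\varepsilon^{-2}\log^2n\,\log(2/\beta)$;
\item with probability at least $1-\beta$, every $c=(g,\omega)\in\mathcal T_k\times\R$ satisfies
\[
\Big|\sum_{p=(t,y)\in S}v(p)\big(g(\omega t)-y\big)^2-\cost(P,c)\Big|
\le\varepsilon\Big(\cost(P,c)+\frac1R\sum_{(t,y)\in P}y^2\Big).
\]
\end{enumerate}
\end{theorem}

The error is purely multiplicative in two cases. First, if the optimal cost is at least $\sum y^2/R$, then $(S,v)$ is a $2\varepsilon$-coreset. Taking $R=N^{100}$ changes only the constant in the exponent. Second, if all values are equal, we may subtract the common value from the data and from $g$, and the additive term vanishes. Hence data with $B$ distinct values has an $\varepsilon$-coreset that is a union of $B$ such sets, each built with $R=1$.

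We bound the total sensitivity in Section~\ref{sec:sens} and the VC dimension in Section~\ref{sec:vc}.

\subsection{Bound On The Total Sensitivity}\label{sec:sens}

\begin{theorem}\label{thm:sens}
For $1\le k\le\ell$ we have $\sum_{p\in P}s(p)\le e^{O(\Phi)}\log n$.
\end{theorem}

The plan is as follows. A large total sensitivity yields many points $p_i$ and waves $c_i$ such that $c_i$ fits all of these points except $p_i$. After discarding some of them, all the angles $\omega_it_j$ with $i\ne j$ lie near $2k$ fixed positions on the circle. We then find a few times that generate many of the others with small integer coefficients. Recording which position each wave takes at each generator splits the waves into few classes. Inside one class the angles no longer wrap around the circle, so they form a real matrix of low rank, and linear algebra bounds the size of the class.

\begin{definition}[Isolated family]
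Let $\delta\in(0,1)$. Points $p_1,\dots,p_m\in P$ form a \emph{$\delta$-isolated family} if there are queries $c_1,\dots,c_m$ such that $D(p_i,c_i)>0$ and $D(p_j,c_i)\le\delta^2D(p_i,c_i)$ for all $i\neq j$.
\end{definition}

The first step uses the independent set argument of \citet{source}. A similar reduction appears in \citet{bklm}.

\begin{lemma}\label{lem:reduce}
If every $\delta$-isolated family has at most $M$ points, then $\sum_{p\in P}s(p)\le4M\delta^{-2}(1+\log n)$.
\end{lemma}

\begin{proof}
Order $P$ so that $s(p_1)\ge\dots\ge s(p_n)$. Fix $u\in[n]$ with $s(p_u)>0$. For each $i\le u$, choose a query $c_i$ such that
\[
D(p_i,c_i)\ge\frac{s(p_u)}2\sum_{q\in P}D(q,c_i)>0.
\]
At most $\Delta=2/(\delta^2s(p_u))$ indices $j$ satisfy $D(p_j,c_i)>\delta^2D(p_i,c_i)$, and $i$ is one of them. Join $i$ to each of the others that lies in $[u]$. The resulting graph on $[u]$ has average degree at most $2\Delta-2$. By Tur\'an's theorem it has an independent set of size at least $u/(2\Delta)$. This set is a $\delta$-isolated family, so $s(p_u)\le4M/(\delta^2u)$. Summing over $u$ proves the lemma.
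\end{proof}

The next lemma supplies the generators. It starts from a maximal set with no short relation, as in the inverse Littlewood--Offord theory of \citet{tv}. Such a set generates the other times only with \emph{rational} coefficients. This is not enough, since $q\omega t$ modulo $1$ does not determine $\omega t$ modulo $1$. We remove the denominators by reducing them to their square root, again and again.

\begin{lemma}[Few generators]\label{lem:gen}
Let $t_1,\dots,t_m\in[N]$, let $L\ge4$ be an integer, and put
\[
K=\Big\lceil\Big(1+\frac{2\log N}{\log L}\Big)\big(3+2\log_2\log_2L\big)\Big\rceil.
\]
There are $I,J\subseteq[m]$ with $|I|\ge m/L^2$ and $|J|\le K$, such that for every $i\in I$ there is $\lambda_i\in\Z^J$ with
\[
t_i=\sum_{j\in J}\lambda_{ij}t_j\qquad\text{and}\qquad\sum_{j\in J}|\lambda_{ij}|\le K^2L^2.
\]
\end{lemma}

\begin{proof}
Let $J_0\subseteq[m]$ be a maximal set for which $\sum_{j\in J_0}\mu_jt_j=0$ has no nonzero integer solution with all $|\mu_j|\le L$. Put $a=|J_0|\ge1$. The $(L+1)^a$ sums with coefficients in $\{0,\dots,L\}$ are distinct and lie in $[0,aLN]$. Hence $(L+1)^{a-1}\le aN\le2^{a-1}N$. Since $(L+1)/2\ge\sqrt L$, we get
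\[
a\le1+2\log N/\log L.
\]

By maximality, every $i\notin J_0$ satisfies $q_it_i=\sum_{j\in J_0}\mu_{ij}t_j$ for some integers $1\le q_i\le L$ and $|\mu_{ij}|\le L$. Put $v_i=(\mu_{ij}/q_i)_{j\in J_0}\in\mathbb Q^a$. For $i\in J_0$, let $q_i=1$ and let $v_i$ be the corresponding unit vector. In both cases $\|v_i\|_\infty\le L$ and $t_i=\langle v_i,\tau\rangle$, where $\tau=(t_j)_{j\in J_0}$.

For $J\supseteq J_0$, let $\Lambda_J$ be the lattice generated by $\{v_j:j\in J\}$. It has rank $a$ and contains $\Z^a$. Define the \emph{order} of $i$ to be the order of $v_i$ in $\mathbb Q^a/\Lambda_J$. Start with $J=J_0$. All orders are at most $L$, so there is a set $I$ of at least $m/L$ indices with a common order $q\le L$. As long as $q\ge2$, perform the following round.
\begin{enumerate}
\item While some $i\in I$ has order greater than $\sqrt q$ with respect to the current $J$, add $i$ to $J$.
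\item All orders in $I$ are now at most $\sqrt q$. Keep only the indices of $I$ with the most frequent order, and let $q$ be this order.
\end{enumerate}

Let $\Lambda$ be the lattice generated by $\{v_i:i\in I\cup J\}$ at the start of a round. Then $q\Lambda\subseteq\Lambda_J$, so $[\Lambda:\Lambda_J]\le q^a$. Adding $i$ to $J$ leaves $\Lambda$ unchanged and divides this index by the order of $i$. A round therefore adds at most $2a$ indices to $J$.

After $u$ rounds we have $q\le L^{2^{-u}}$. So there are at most $1+\log_2\log_2L$ rounds, and $|J|\le K$. The final $I$ has at least $mL^{-1-1/2-1/4-\cdots}=m/L^2$ elements.

At the end, every $i\in I$ has order $1$. Thus $v_i=z+\sum_{j\in J\setminus J_0}\lambda_{ij}v_j$, with $z\in\Z^a$ and integers $\lambda_{ij}$. Since $q_jv_j\in\Z^a$, we may assume that $0\le\lambda_{ij}<q_j\le L$. Then $\|z\|_\infty\le L+|J\setminus J_0|L^2\le KL^2$. Put $\lambda_{ij}=z_j$ for $j\in J_0$, and take the inner product with $\tau$.
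\end{proof}

We need two facts on trigonometric polynomials. The first says that small values occur only near $2k$ angles. The second gives a local polynomial approximation with small \emph{relative} error, which is what allows unbounded amplitudes.

\begin{claim}\label{clm:roots}
For every nonzero $g\in\mathcal T_k$ there is a list $Z$ of $2k$ points of $\R/\Z$ such that
$|g(\theta)|\ge\big(2\,\dist(\theta,Z)\big)^{2k}\max|g|$ for all $\theta\in\R$.
\end{claim}

\begin{claim}\label{clm:taylor}
There is an absolute constant $C_0\ge1$ with the following property. For every $g\in\mathcal T_k$, $\theta_0\in\R$, $L\ge2$ and integer $h\ge0$, some complex polynomial $G$ of degree at most $2k+h$ satisfies
\[
|G(x)-g(\theta_0+x)|\le C_0^kL^{-h}\,|g(\theta_0+x)|
\qquad\text{for all real }|x|\le\tfrac1{8L}.
\]
\end{claim}

We can now bound the size of an isolated family. For an integer $L\ge4$, let $K$ be as in Lemma~\ref{lem:gen}, and put
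\begin{equation}\label{eq:par}
Q=8K^2L^3,\quad
h=\Big\lceil\frac{\log(4C_0^k\sqrt R)}{\log L}\Big\rceil,\quad
H=2^{K+2k+h},\quad
\delta=\frac1{10HQ^{2k}}.
\end{equation}
Note that $1/\delta$ is an integer and that $\delta<1/100$.

\begin{lemma}\label{lem:iso}
Every $\delta$-isolated family has at most
\[
M=2+\delta^{-1}Q^{2k}L^2\big(K+(2k)^KQH\big)
\]
points.
\end{lemma}

\begin{proof}
Let the family consist of $p_i=(t_i,y_i)$ for $i\in[m]$, with queries $c_i=(g_i,\omega_i)$, and assume that $m\ge3$. Put
\[
r_{ij}=g_i(\omega_it_j)-y_j,\qquad \sigma_i=\sqrt{D(p_i,c_i)}>0.
\]
Choose distinct indices $i_-$ and $i_+$ at which $y$ is smallest and largest, respectively. Let $I_0=[m]\setminus\{i_-,i_+\}$. Every $i\in I_0$ satisfies
\begin{equation}\label{eq:basic}
|r_{ij}|\le\delta\sigma_i\ \ (j\ne i),\qquad
|y_j|\le\sqrt R\,\delta\sigma_i\ \ (j\in[m]),\qquad
0.9\,\sigma_i\le|r_{ii}|\le\sigma_i.
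\end{equation}
For $j\ne i$, the first two bounds follow from the definition of an isolated family. The second extends to $j=i$ because $|y_i|\le\max(|y_{i_-}|,|y_{i_+}|)$. The third then follows from $r_{ii}^2=\sigma_i^2-y_i^2/R$.

\medskip\noindent\textbf{Step 1: a common set of $2k$ angles.}
Let $Y=y_{i_+}-y_{i_-}$, and let $A_i=\max g_i-\min g_i$ for $i\in I_0$. Comparing $r_{ii_+}$ with $r_{ii_-}$, and then $r_{ii}$ with $r_{ii_-}$, gives
\[
Y\le A_i+2\delta\sigma_i,\qquad
0.9\,\sigma_i\le\delta\sigma_i+A_i+Y\le2A_i+3\delta\sigma_i.
\]
Hence $\sigma_i\le3A_i$ and $Y\le2A_i$. In particular, $g_i$ is not constant.

Cut $[y_{i_-},y_{i_+}]$ into $1/\delta$ intervals of equal length. Keep the indices of $I_0$ whose values lie in the most populated interval, and let $y_*$ be a point of that interval. Any two distinct remaining indices $i,j$ satisfy
\[
|g_i(\omega_it_j)-y_*|\le\delta\sigma_i+\delta Y\le5\delta A_i
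\le10\delta\max|g_i-y_*|.
\]
Apply Claim~\ref{clm:roots} to $g_i-y_*$ to obtain a list $Z_i$. Since $10\delta\le Q^{-2k}$, we get $\dist(\omega_it_j,Z_i)\le1/(2Q)$.

Round each entry of $Z_i$ to a nearest multiple of $1/Q$. There are at most $Q^{2k}$ rounded lists. Let $Z$ be the most frequent one, and let $I_1$ be the set of remaining indices that produce it. Then $|I_1|\ge(m-2)\delta Q^{-2k}$, and
\begin{equation}\label{eq:nearZ}
\dist(\omega_it_j,Z)\le1/Q\qquad\text{for all distinct }i,j\in I_1.
\end{equation}

\medskip\noindent\textbf{Step 2: unwrapping the circle.}
Apply Lemma~\ref{lem:gen} to $(t_i)_{i\in I_1}$. We obtain $I,J\subseteq I_1$ and vectors $\lambda_i$. For every $i\in I\setminus J$ and $j\in J$, use \eqref{eq:nearZ} to choose an entry of $Z$ within distance $1/Q$ of $\omega_it_j$. This assigns to $i$ a pattern in $Z^J$, and there are at most $(2k)^K$ patterns.

Let $(z_j)_{j\in J}$ be the most frequent pattern, and let $I_2\subseteq I\setminus J$ be the set of indices that have it. For each $i\in I_2$ there is $\xi_i\in\R^J$ with $\|\xi_i\|_\infty\le1/Q$ and
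\[
\omega_it_j\equiv z_j+\xi_{ij}\pmod1\qquad(j\in J).
\]
The coefficients $\lambda_{uj}$ are integers. Therefore, for all $i,u\in I_2$, \emph{including} $u=i$,
\[
\omega_it_u=\sum_{j\in J}\lambda_{uj}\,\omega_it_j
\equiv\sum_{j\in J}\lambda_{uj}z_j+\langle\xi_i,\lambda_u\rangle\pmod1.
\]
The sum $\sum_j\lambda_{uj}z_j$ depends only on $u$, and is a multiple of $1/Q$. Let $\theta_0$ be its most frequent value modulo $1$, and let $I_3\subseteq I_2$ be the set of indices where this value is attained. For all $i,u\in I_3$,
\begin{equation}\label{eq:lift}
\omega_it_u\equiv\theta_0+\langle\xi_i,\lambda_u\rangle\pmod1,\qquad
|\langle\xi_i,\lambda_u\rangle|\le\frac{K^2L^2}Q=\frac1{8L}.
\end{equation}
Moreover, $|I_3|\ge(|I_1|/L^2-K)/((2k)^KQ)$. It remains to prove that $|I_3|\le H$.

\medskip\noindent\textbf{Step 3: the rank bound.}
For $i\in I_3$, let $G_i$ be the polynomial of Claim~\ref{clm:taylor} for $g_i$ at $\theta_0$. By the choice of $h$, its relative error is at most $1/(4\sqrt R)$. Define a matrix indexed by $I_3\times I_3$ by
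\[
E_{iu}=\big(G_i(\langle\xi_i,\lambda_u\rangle)-y_u\big)/\sigma_i.
\]
Every row of $E$ is a linear combination of the vector $(y_u)_u$ and of the vectors $(\mu(\lambda_u))_u$, where $\mu$ ranges over the monomials of degree at most $2k+h$ in $|J|$ variables. Thus
\[
\operatorname{rank}E\le1+\binom{K+2k+h}{K}\le H.
\]

On the other hand, \eqref{eq:lift} gives
\[
\Big|E_{iu}-\frac{r_{iu}}{\sigma_i}\Big|
\le\frac{|g_i(\omega_it_u)|}{4\sqrt R\,\sigma_i}
\le\frac{|r_{iu}|+|y_u|}{4\sqrt R\,\sigma_i}.
\]
Together with \eqref{eq:basic}, this yields $|E_{iu}|\le2\delta$ for $u\ne i$, and $|E_{ii}|\ge0.9-1/4-\delta/4>1/2$. Suppose that $|I_3|>H$, and take a principal submatrix of order $H+1$. Since $2\delta H<1/2$, it is strictly diagonally dominant, and hence nonsingular. This contradicts the rank bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
By Lemmas~\ref{lem:reduce} and~\ref{lem:iso} and by \eqref{eq:par}, for every integer $L\ge4$,
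\begin{equation}\label{eq:trade}
\sum_{p\in P}s(p)\le\exp\Big(O\big(k\log(KL)+K\log(2k)+h\big)\Big)\log n.
\end{equation}
Take $L=\lceil4e^{\Phi/k}\rceil$. For integers $1\le k\le\ell$ we have $\log(2k)/k\ge\log\ell/\ell$. It follows that $\log\ell\le\Phi/k\le\ell$. Therefore $\log L=\Theta(\Phi/k)$, and
\[
K=O\Big(\frac{k\ell\log\ell}\Phi\Big),\qquad
\log K=O(\log\ell)=O(\log L),\qquad
h=O\Big(k+\frac{k\ell}\Phi\Big).
\]
Each of the three terms in the exponent of \eqref{eq:trade} is thus $O(\Phi)$.
\end{proof}

\subsection{Bound On The VC Dimension}\label{sec:vc}

There are infinitely many queries, but the times are bounded integers, so the loss is a polynomial in few variables.

\begin{lemma}\label{lem:vc}
The VC dimension of the wave fitting problem is $O(k\log(kN))$.
\end{lemma}

\begin{proof}
For $t\in[N]$, the value $g(\omega t)$ is a polynomial of degree at most $kN+1$ in $\cos2\pi\omega$, $\sin2\pi\omega$ and the $2k+1$ coefficients of $g$. For each $p$, the condition $w(p)D(p,c)\ge r$ is therefore one polynomial inequality of degree $O(kN)$ in $2k+4$ variables. By Warren's bound \citep[see][]{gj}, $u\ge2k+4$ such polynomials have at most $(CuN)^{2k+4}$ sign patterns, for an absolute constant $C$. A shattered set of size $u\ge 2k+4$ thus satisfies $2^u\le(CuN)^{2k+4}$, which gives $u=O(k\log(kN))$.
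\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute numbers $\tilde s(p)$ with $\max(s(p),1/n)\le\tilde s(p)\le2s(p)+2/n$, as described in Section~\ref{sec:remarks}. Apply Theorem~\ref{thm:sampling} with error $\varepsilon/2$, and merge repeated points. The size bound follows from Theorem~\ref{thm:sens} and Lemma~\ref{lem:vc}, because $k\log(kN)\le e^{O(\Phi)}$.

For a query with $g=0$ we have $D(p,c)=(1+1/R)y^2$. So the sample also preserves $\sum y^2$ within a factor $1\pm\varepsilon/2$. For any $c$, subtract the terms $y^2/R$ from the estimate for $\sum D(p,c)$. The remaining error is at most
\[
\frac\varepsilon2\Big(\cost(P,c)+\frac1R\sum y^2\Big)+\frac\varepsilon{2R}\sum y^2.\qedhere
\]
\end{proof}

\section{LOWER BOUNDS}

Let $m_k(N)$ be the largest size of a set $P\subseteq[N]\times\{0\}$ such that no proper subset of $P$, with any nonnegative weights, is a $\frac12$-coreset for $k$ harmonics. The additive term of Theorem~\ref{thm:main} vanishes on these inputs, so the following bounds are directly comparable with it.

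\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] Fix $k\ge2$, and let $r=\lfloor\log_2(2k+1)\rfloor\ge2$. As $N\to\infty$,
\[
m_k(N)\ge\exp\Big(\Omega_k\Big(\frac{(\log\log N)^r}{(\log\log\log N)^{r-1}}\Big)\Big).
\]
In particular, $m_k(N)$ grows faster than every power of $\log N$.
\item[(b)] If $k$ and $N$ exceed an absolute constant, then
$m_k(N)\ge2^{\Omega(\min\{k,\ \log N/\log\log N\})}$.
\item[(c)] Fix $\gamma\in(0,1]$. If $k\ge(\log N)^{1+\gamma}$, then $m_k(N)\ge N^{\gamma/60-o(1)}$.
\end{enumerate}
\end{theorem}

We first give a condition under which no point can be dropped.

\begin{claim}\label{clm:hard}
Let $P=\{(t_j,0):j\in[m]\}$. Suppose that for every $i$ there is a query $c_i=(g_i,\omega_i)$ with $g_i(\omega_it_i)\ne0$ and
\[
g_i(\omega_it_j)^2\le g_i(\omega_it_i)^2/(8m)\qquad\text{for all }j\ne i.
\]
Then every $\frac12$-coreset of $P$ contains all of $P$.
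\end{claim}

\begin{proof}
The query $g\equiv1$ shows that the weights sum to at most $3m/2$. If the $i$th point is missing, the weighted cost of $c_i$ is at most $\frac3{16}g_i(\omega_it_i)^2<\frac12\cost(P,c_i)$.
\end{proof}

Next, a Kronecker substitution lets one time and one frequency imitate an inner product modulo $q$.

\begin{claim}\label{clm:embed}
Let $q\ge2$, and let $B$ be a positive multiple of $q$. For $u,v\in\{0,\dots,q-1\}^d$, put
\[
t(v)=\sum_{j=0}^{d-1}v_jB^j,\qquad\omega(u)=\sum_{j=0}^{d-1}\frac{u_j}{qB^j}.
\]
Then $\|\omega(u)t(v)-\langle u,v\rangle/q\|\le2dq/B$, and $t(v)\in[B^d]$ if $v\ne0$.
\end{claim}

\begin{proof}
Expand the product as $\sum_{j,j'}u_jv_{j'}B^{j'-j}/q$. The terms with $j'>j$ are integers. The terms with $j'=j$ sum to $\langle u,v\rangle/q$. The other terms are nonnegative and sum to at most $dq\sum_{s\ge1}B^{-s}\le2dq/B$. The last assertion holds because $q\le B$.
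\end{proof}

A \emph{matching vector family} of size $m$ in $\Z_q^d$, with value set $W\subseteq\Z_q\setminus\{0\}$, consists of pairs $(u_i,v_i)$, $i\in[m]$, such that $\langle u_i,v_i\rangle=0$ and $\langle u_i,v_j\rangle\in W$ for $i\ne j$. These families underlie the codes of \citet{efremenko}. Related methods were used for sparsification lower bounds for constraint satisfaction problems by \citet{bg}.

\begin{lemma}\label{lem:mv}
Suppose that $\Z_q^d$ contains a matching vector family of size $m\ge2$ with $|W|\le2k$. Then $m_k(N)\ge m$ for all $N\ge(20dmq^{2k+1})^d$.
\end{lemma}

\begin{proof}
Take $B=20dmq^{2k+1}$, $t_j=t(v_j)$ and $\omega_i=\omega(u_i)$. The vectors $v_j$ are distinct and nonzero, so the $t_j$ are distinct elements of $[N]$.

List the elements of $W$ as integers, repeating one of them if $|W|$ is odd. Let $g(\theta)$ be the product of $\sin\pi(\theta-w/q)$ over this list. The number of factors is even and at most $2k$, so $g\in\mathcal T_k$.

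For $j\ne i$, Claim~\ref{clm:embed} shows that one factor of $g(\omega_it_j)$ has absolute value at most $2\pi dq/B\le q^{-2k}/\sqrt{8m}$. For $j=i$, it gives $\|\omega_it_i\|\le1/(2q)$. Every factor then has absolute value at least $1/q$, so $|g(\omega_it_i)|\ge q^{-2k}$. Now apply Claim~\ref{clm:hard}.
\end{proof}

\begin{theorem}[\citealp{grolmusz}; see also \citealp{efremenko}]\label{thm:grolmusz}
Let $q$ be a product of $r\ge2$ distinct primes. There is $c_q>0$ such that, for all large $d$, the group $\Z_q^d$ contains a matching vector family with $|W|\le2^r-1$ and size
\[
\Big\lfloor\exp\Big(c_q\frac{(\log d)^r}{(\log\log d)^{r-1}}\Big)\Big\rfloor.
\]
\end{theorem}

For many harmonics we use a different construction, based on lattice points on a sphere as in \citet{behrend}. A wave can now be small on a whole arc, so the base $B$ may be much smaller than $m$.

\begin{lemma}\label{lem:sphere}
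Let $b\ge2^8$ and $d\ge32$ be integers. If $k\ge16b^4d\log b$ and $N\ge(128d^2b^4)^d$, then $m_k(N)\ge\lfloor b^{d/4}\rfloor$.
\end{lemma}

\begin{proof}
At least $b^d/(db^2)$ vectors of $[b]^d$ have the same Euclidean norm. A Hamming ball of radius $d/2$ contains at most $2^db^{d/2}$ vectors, and $b^{d/4}\ge2^ddb^2$ under our assumptions. A greedy choice therefore gives $m=\lfloor b^{d/4}\rfloor$ vectors $v_i$ of equal norm, any two of which differ in at least $d/2$ coordinates. For $i\ne j$,
\[
\langle v_i,v_i\rangle-\langle v_i,v_j\rangle=\tfrac12\|v_i-v_j\|_2^2\in[d/4,\ db^2/2].
\]

Use Claim~\ref{clm:embed} with $q=2db^2$ and $B=128d^2b^4$, and put $t_j=t(v_j)$ and $\omega_i=\omega(v_i)$. The error in the claim is $1/(32b^2)$. Hence, for $i\ne j$,
\[
\|\omega_it_j-\omega_it_i\|\ge\frac1{8b^2}-\frac2{32b^2}=\frac1{16b^2}.
\]
Let $g_i(\theta)=\cos^{2k}\pi(\theta-\omega_it_i)$. Then $g_i\in\mathcal T_k$ and $g_i(\omega_it_i)=1$. Since $\cos^2\pi x\le\exp(-4\|x\|^2)$, for $j\ne i$ we get
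\[
g_i(\omega_it_j)^2\le\exp\big(-k/(32b^4)\big)\le b^{-d/2}\le1/(8m).
\]
Claim~\ref{clm:hard} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $q$ be the product of the first $r$ primes, let $d=\lfloor\sqrt{\log N}\rfloor$, and let $m$ be the size given by Theorem~\ref{thm:grolmusz}. We have $2^r-1\le2k$. For large $N$ we also have $20dmq^{2k+1}\le e^d$, so Lemma~\ref{lem:mv} applies.

(b) Apply Lemma~\ref{lem:sphere} with $b=2^8$ and $d=\lfloor c\min\{k,\log N/\log\log N\}\rfloor$, for a small absolute constant $c>0$.

(c) Take $b=\lfloor(\log N)^{\gamma/5}\rfloor$ and $d=\lfloor\log N/(3\log\log N)\rfloor$. For large $N$ we have $128d^2b^4\le\log^3N$ and $16b^4d\log b\le(\log N)^{1+\gamma}$. Lemma~\ref{lem:sphere} gives $m_k(N)\ge\lfloor b^{d/4}\rfloor=N^{\gamma/60-o(1)}$.
\end{proof}

\section{REMARKS AND EXTENSIONS}\label{sec:remarks}

\textbf{Computing the sensitivities.} In the variables of Lemma~\ref{lem:vc}, the statement $s(p)>\sigma$ asks whether the polynomial $D(p,c)-\sigma\sum_qD(q,c)$ is positive somewhere on the set $\cos^22\pi\omega+\sin^22\pi\omega=1$. There are $O(k)$ variables and the degree is $O(kN)$, so this can be decided with $(kN)^{O(k)}$ arithmetic operations \citep{renegar}. We test the powers of two $\sigma\in[1/n,1]$, and let $\tilde s(p)$ be the smallest one with $s(p)\le\sigma$. The total number of operations is $n\log n\cdot(kN)^{O(k)}$.

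\textbf{What a smaller coreset would imply.} Lemma~\ref{lem:mv} turns coreset bounds into bounds on matching vector families.

Suppose that $m_3(N)\le\exp(O((\log N)^\alpha))$ for some $\alpha<1/2$. Every family in $\Z_6^d$ has $|W|\le5$, so its size would satisfy $\log m=O((d\log(dm))^\alpha)$. This gives $m\le\exp(O(d^{\alpha/(1-\alpha)}))$, with an exponent smaller than $1$. The best bound that we know is $2^{O(d/\log d)}$ \citep{bdl}, and it relies on the polynomial Freiman--Ruzsa theorem \citep{ggmt}.

In the same way, polylogarithmic coresets for $k=1$ would imply that families with $|W|=2$, over any fixed modulus, have size $d^{O(1)}$. To our knowledge this is open; such families are studied by \citet{adlos}.

\textbf{Other summaries.} Theorem~\ref{thm:lower} is not special to subsets. In Claim~\ref{clm:hard}, a $(1\pm\frac12)$-approximation of $\cost(P',c_i)$ reveals whether $P'\subseteq P$ contains the $i$th point. So any data structure that approximates all costs needs, in the worst case, $\Omega(m)$ bits, where $m$ is any of the three lower bounds in the theorem.

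\textbf{Weighted data and streaming.} Suppose that the points carry weights whose largest and smallest values have ratio $\Gamma$. Split the points into classes in which the weights differ by a factor of at most two. The weighted sensitivity of a point is at most twice its unweighted sensitivity within its class. Theorem~\ref{thm:sens} therefore holds with an extra factor $O(\log2\Gamma)$. The loss $D$ is additive over points, so merge-and-reduce \citep{hm} applies. It maintains the guarantee of Theorem~\ref{thm:main} on a stream, while storing $e^{O(\Phi)}(\varepsilon^{-1}\log(n/\beta))^{O(1)}$ points.

\textbf{High dimensional data.} Let $t\in[N]^d$ and $\omega\in\R^d$, and replace $\omega t$ by $\langle\omega,t\rangle$. Section~\ref{sec:sens} uses the range of the times only to bound $|J_0|$. That count becomes $(L+1)^a\le(a(L+1)N)^d$, which gives $a\le2d(1+\log(dN)/\log L)$. The VC dimension becomes $O((k+d)\log(kdN))$. Hence Theorem~\ref{thm:main} holds with $\ell=d\log(16dNR)$, and with $\Phi+d\log(2k)\log\ell$ in place of $\Phi$ in the size bound. A polynomial dependence on $d$ is impossible, already for $k=2$ and $N=6$. To see this, use the vectors of Theorem~\ref{thm:grolmusz} directly, with $t_j\equiv v_j\pmod6$, $\omega_i=u_i/6$, and $g$ as in Lemma~\ref{lem:mv}.

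\section{CONCLUSION, NOVELTY, AND FUTURE WORK}

\textbf{Conclusion.} The least squares fit of a periodic wave to polynomially many readings at arbitrary times in $[N]$ has coresets of size $N^{o(1)}$, up to a polynomially small additive error. This includes the four-parameter and two-channel fits raised by \citet{source}. The size changes from $N^{o(1)}$ to $N^{\Omega(1)}$ at $(\log N)^{1\pm o(1)}$ harmonics. The polylogarithmic size that is possible for a bare sine is lost already with two harmonics.

\textbf{Novelty.} The earlier bounds spread a good fit from a few points to the others by a triangle inequality, which is not available here. We replace it by Lemma~\ref{lem:gen} and by the observation that a well-fitting wave has only $2k$ possible positions at each generator. Together they reduce a problem on the circle to a few problems of low rank over the reals. The lower bound for fixed $k$ uses Grolmusz's families as a black box; the new part is their realization as instances of wave fitting.

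\textbf{Future work.} We leave four questions open. (i) Does the case $k=1$ have coresets of polylogarithmic size? (ii) For fixed $k\ge2$, where does the truth lie between Theorem~\ref{thm:lower}(a) and Theorem~\ref{thm:main}? (iii) Can the additive term be removed for arbitrary real values? (iv) Does the upper bound extend to a sum of $k$ sines with unrelated frequencies and an offset? Our lower bounds apply to that model, but Step~1 of Lemma~\ref{lem:iso} needs a single frequency.

\appendix
\section{PROOF OF TECHNICAL RESULTS}\label{app}

Both proofs use the following factorization. If $g\in\mathcal T_k$ is nonzero, then $e(k\theta)g(\theta)$ is a nonzero polynomial in $e(\theta)$ of some degree $u\le2k$. Hence there are complex numbers $A\ne0$ and $\zeta_1,\dots,\zeta_u$ with
\begin{equation}\label{eq:factor}
g(\theta)=A\,e(-k\theta)\prod_{j=1}^u\big(e(\theta)-\zeta_j\big).
\end{equation}

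\subsection{Proof of Claim~\ref{clm:roots}}

\begin{proof}
Write $\zeta_j=\rho_je(z_j)$ with $\rho_j\ge0$ and $z_j\in\R/\Z$. Extend $z_1,\dots,z_u$ arbitrarily to a list $Z$ of $2k$ points. For real $\theta$,
\[
|e(\theta)-\zeta_j|^2=(1-\rho_j)^2+4\rho_j\sin^2\pi(\theta-z_j)\ge(1+\rho_j)^2\sin^2\pi(\theta-z_j).
\]
Thus $|e(\theta)-\zeta_j|\ge(1+\rho_j)\cdot2\,\dist(\theta,Z)$. Multiply these bounds. The claim follows because $\max|g|\le|A|\prod_j(1+\rho_j)$ and $2\,\dist(\theta,Z)\le1$.
\end{proof}

\subsection{Proof of Claim~\ref{clm:taylor}}

\begin{proof}
The space $\mathcal T_k$ is invariant under translations, so we may assume that $\theta_0=0$. We may also assume that $g\neq0$. Let $X=\{x\in\mathbb C:|x|\le1/8\}$. Call an entire function \emph{$C$-flat} if it has no zero in $X$, and its largest modulus on $X$ is at most $C$ times its smallest. We examine each factor $e(x)-\zeta_j$ of \eqref{eq:factor}.

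Suppose first that $\zeta_j=e(\xi)$ for a complex $\xi$ with $|\xi|<1/4$. Then
\[
e(x)-\zeta_j=(x-\xi)\cdot e(\xi)\varphi(x-\xi),\qquad\text{where }\varphi(w)=\frac{e(w)-1}w.
\]
The function $\varphi$ is entire and has no zero in $|w|\le3/8$. So $e(\xi)\varphi(x-\xi)$ is $C$-flat for an absolute constant $C$.

Otherwise, $\zeta_j$ lies outside the open set $\{e(\xi):|\xi|<1/4\}$, which contains the compact set $e(X)$. The distance from $\zeta_j$ to $e(X)$ is then at least an absolute constant $c>0$. So $e(x)-\zeta_j$ is itself $(1+\operatorname{diam}e(X)/c)$-flat.

Finally, $A\,e(-kx)$ is $e^{\pi k/2}$-flat. Altogether $g=G_0U$, where $G_0$ is a polynomial of degree at most $2k$, and $U$ is $C_0^k$-flat for an absolute constant $C_0$.

Let $U_h$ be the Taylor polynomial of $U$ of degree $h$ at $0$. For $|x|\le1/(8L)$, Cauchy's estimates give
\[
|U(x)-U_h(x)|\le\max_X|U|\sum_{j>h}L^{-j}\le C_0^kL^{-h}|U(x)|.
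\]
The polynomial $G=G_0U_h$ satisfies the claim.
\end{proof}

\end{document}
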